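\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\SGap}{\operatorname{SGap}}

\title[Mirror Descent with Localizing Weights for VIs]{Mirror Descent Methods with Localizing Weights for Strong Solutions of Constrained Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study variational inequalities with a bounded monotone operator in an arbitrary prox structure. Mirror descent with weighted outputs is known to reduce the weak gap to $O(1/\sqrt N)$ in $N$ iterations. We strengthen this conclusion by feeding the weighted output back into the iteration. For any chosen $K\ge0$, the output of the resulting method lies within distance $O(e^{-K})$ of a point whose \emph{strong} gap is $O((1+K)/\sqrt N)$. Thus $O(\varepsilon^{-2}\log^2(1/r))$ operator calls suffice to come within distance $r$ of a strong $\varepsilon$-solution, while the weak gap estimate gives $O(\varepsilon^{-2}r^{-2})$. The method also covers $\delta$-monotone operators and functional constraints. We prove that the square of the logarithm is necessary. On the unit ball of any normed space of large dimension and for $r\le\varepsilon^2$, deterministic methods need $\varepsilon^{-2}\log^2(1/r)$ calls, up to the squared logarithm of this quantity, even for convex minimization.
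\end{abstract}

\maketitle

\section{Introduction}

Variational inequalities (VIs) give a common description of convex minimization, saddle point and equilibrium problems \cite{FP}. An approximate solution $x$ can be assessed in two ways. The weak (Minty) gap tests $x$ against the values of the operator at all feasible points. The strong (Stampacchia) gap uses the value at $x$ itself. For continuous monotone operators the two gaps vanish together, but the weak gap can be arbitrarily small at a point where the strong gap is of order one.

For bounded operators, the standard methods are mirror descent \cite{NY} and dual averaging \cite{Nes}. Weighting schemes that favor recent points were analyzed for the subgradient method in \cite{ZZX1}, and sharp constants were found in \cite{ZZX2}. Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev \cite[Theorem 3.5]{A} proved a general estimate of this type for mirror descent with a continuous, bounded and $\delta$-monotone operator. It gives the weak gap $O(1/\sqrt N)+\delta$. Later works treat adaptive steps for minimization \cite{YA} and functional constraints \cite{A2}. The order $1/\sqrt N$ is optimal in large dimensions, so our aim is to obtain a stronger kind of solution under the same assumptions.

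Strong solutions have mostly been studied in the Euclidean setting. For Lipschitz operators, anchored methods \cite{Dia,YR} have complexity proportional to the Lipschitz constant. Without quantitative continuity, one can only ask for a point within a distance $r$ of a strong $\varepsilon$-solution. The closest results of this kind use the recursive regularization of Allen-Zhu \cite{AZ}. It was applied to non-smooth convex functions by Davis and Drusvyatskiy \cite{DD} and to smooth stochastic saddle point problems by Chen and Luo \cite{CL}. These Euclidean methods need $\varepsilon^{-2}$ calls up to logarithmic factors; the usual analysis divides the accuracy among logarithmically many stages, which produces a cubed logarithm. For the weaker goal of Goldstein stationarity of convex functions, Kornowski and Shamir \cite{KS} proved an upper bound polynomial in $1/r$ and a lower bound of order $\varepsilon^{-2}+\log(1/r)$.

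In this paper, we obtain the following results.
\begin{enumerate}
\item We give a single-loop method with one operator call and one prox step per iteration. Its estimate (Theorem \ref{th:main}) contains that of \cite{A} as the case without feedback. With feedback, the method comes within distance $r$ of a strong $\varepsilon$-solution after $O(\varepsilon^{-2}\log^2(1/r))$ iterations, for every norm and prox function.
\item We prove that this bound is optimal among deterministic methods, up to its own squared logarithm (Theorem \ref{th:lower}). In particular, the exponent $2$ of $\log(1/r)$ cannot be lowered.
\end{enumerate}
To our knowledge, both results are new, also for convex minimization.

Several ingredients are known. We use the dual averaging form of the mirror step and its standard analysis \cite{Nes}, and we argue through accuracy certificates \cite{NOR}. Evaluating the oracle between an average and a mirror point appears, with other coefficients and purposes, in \cite{NS,Def}. The passage from a certificate to a nearby strong solution is an argument of Br{\o}ndsted--Rockafellar type, cf.\ \cite{BS}. The lower bound uses a resisting oracle \cite{NY} and local smoothing, as in \cite{GN}. What is new is the coupling of the weights with shrinking copies of the feasible set, and the invariant maintained by the resisting oracle.

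The rest of the paper has five sections. Sect.~\ref{s:fund} collects definitions and tools. Sect.~\ref{s:main} presents the method and its analysis. Sect.~\ref{s:func} treats functional constraints. Sect.~\ref{s:lower} contains the lower bound, and Sect.~\ref{s:concl} summarizes the results and the remaining questions.

\section{Fundamentals}\label{s:fund}

Throughout, $\mathbf E$ is a finite-dimensional space with a norm $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm on $\mathbf E^*$. The set $Q\subset\mathbf E$ is convex and compact, with diameter $D>0$. Logarithms are natural. The prox function $\psi:Q\to\mathbb R$ is continuous and $\sigma$-strongly convex, and
\begin{equation}\label{eq:R}
\min_Q\psi=0,\qquad \max_Q\psi\le R,\qquad \Omega:=\sqrt{2R/\sigma}.
\end{equation}
Every point of $Q$ is within distance $\Omega$ of the minimizer of $\psi$, so $D\le2\Omega$. If a Bregman divergence $V$ is bounded by $R$ on $Q\times Q$, as assumed in \cite{A}, then $\psi=V(\cdot,x^1)$ satisfies \eqref{eq:R}. Condition \eqref{eq:R} also admits the entropy on the simplex, whose divergence is unbounded.

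\begin{definition}
For $\delta\ge0$, an operator $F:Q\to\mathbf E^*$ is \emph{$\delta$-monotone} if
\begin{equation}\label{eq:mon}
\langle F(x)-F(y),x-y\rangle\ge-\delta\qquad\forall x,y\in Q.
\end{equation}
It is \emph{monotone} if this holds with $\delta=0$, and \emph{bounded} by $L_F>0$ if $\|F(x)\|_*\le L_F$ on $Q$.
\end{definition}

We write $\omega(r)=\sup\{\|F(x)-F(y)\|_*: x,y\in Q,\ \|x-y\|\le r\}$. We need two classical results.

\begin{lemma}[Existence of solutions, \cite{CP}]\label{lem:exist}
Let $C\subset\mathbf E$ be nonempty, convex and compact. Let $\mathcal F$ be an upper semicontinuous map on $C$ whose values are nonempty convex compact subsets of $\mathbf E^*$, for example a continuous operator. Then there are $y\in C$ and $p\in\mathcal F(y)$ such that $\langle p,y-x\rangle\le0$ for all $x\in C$.
\end{lemma}

\begin{lemma}[Dvoretzky's theorem, \cite{Dv}]\label{lem:dv}
For every $d$ there is $n_0(d)$ such that, if $\dim\mathbf E\ge n_0(d)$, then some linear map $U:\mathbb R^d\to\mathbf E^*$ satisfies $\frac23\|p\|_2\le\|Up\|_*\le\|p\|_2$ for all $p\in\mathbb R^d$.
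\end{lemma}

\section{Mirror descent method with localizing weights for constrained variational inequality problem}\label{s:main}

Let $F$ be continuous, bounded and $\delta$-monotone. We consider the problem
\begin{equation}\label{eq:VI}
\text{Find}\quad x^*\in Q:\quad\langle F(x^*),x^*-u\rangle\le0\quad\forall u\in Q.
\end{equation}
The weak and strong gaps of a point $x\in Q$ are
\[
\Gap(x)=\max_{u\in Q}\langle F(u),x-u\rangle,\qquad
\SGap(x)=\max_{u\in Q}\langle F(x),x-u\rangle .
\]
By \eqref{eq:mon}, $\Gap(x)\le\SGap(x)+\delta$.

\begin{definition}
A point $x\in Q$ is an \emph{$(r,\varepsilon)$-solution} of \eqref{eq:VI} if there is $y\in Q$ with $\|x-y\|\le r$ and $\SGap(y)\le\varepsilon$.
\end{definition}

\begin{example}\label{ex:weak}
Let $Q=[-1,1]$, $0<r\le1/3$, and let $F(x)$ be the projection of $\varepsilon x/r$ onto $[-\varepsilon,\varepsilon]$. Then $\Gap(2r)\le2r\varepsilon$. However, $\SGap(y)=\varepsilon(1+y)$ on $[r,3r]$, so $2r$ is not an $(r,\varepsilon)$-solution. Thus a weak gap bound $O(1/\sqrt N)$ guarantees an $(r,\varepsilon)$-solution only when $N$ is of order $(r\varepsilon)^{-2}$.
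\end{example}

Algorithm \ref{alg} uses positive weights $\lambda_k$ and a feedback parameter $c\ge0$. Each new point is a weighted average of the current mirror point, with weight $1$, and of the previous points, with weights $c\lambda_i$. In particular, it belongs to $Q$.

\begin{algorithm}[ht]
\caption{Mirror descent method with localizing weights.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weights $\{\lambda_k\}$, step sizes $\{\gamma_k\}$, $c\ge0$, number of iterations $N$.
\STATE $S_0=0$, $X_0=0$, $\Lambda_0=0$, $\theta_0=1$.
\FOR{$k=1,\dots,N$}
\STATE $u^k=\arg\min_{u\in Q}\{\theta_{k-1}\langle S_{k-1},u\rangle+\psi(u)/\gamma_k\}$.
\STATE $x^k=\theta_{k-1}(u^k+cX_{k-1})$.
\STATE $S_k=S_{k-1}+\lambda_kF(x^k)$, \ $X_k=X_{k-1}+\lambda_kx^k$.
\STATE $\Lambda_k=\Lambda_{k-1}+\lambda_k$, \ $\theta_k=1/(1+c\Lambda_k)$.
\ENDFOR
\ENSURE $\widehat x=X_N/\Lambda_N$.
\end{algorithmic}
\end{algorithm}

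Our main estimate is the following.

\begin{theorem}\label{th:main}
Let $F$ be continuous, bounded and $\delta$-monotone. Run Algorithm \ref{alg} with positive weights, positive non-increasing step sizes and any $c\ge0$. Put $d_k=\theta_k\lambda_k\big(F(x^k)-c\theta_{k-1}S_{k-1}\big)$ and
\begin{equation}\label{eq:B}
B_N=\frac1{\theta_N\Lambda_N}\left(\frac R{\gamma_N}+\frac1{2\sigma}\sum_{k=1}^N\gamma_k\|d_k\|_*^2\right),\qquad
\varepsilon_N=B_N+\frac\delta{\theta_N}.
\end{equation}
Then
\begin{enumerate}
\item[(a)] $\Gap(\widehat x)\le\varepsilon_N$;
\item[(b)] $\widehat x$ is a $(\theta_ND,\varepsilon_N)$-solution;
\item[(c)] $\SGap(\widehat x)\le\varepsilon_N+D\,\omega(\theta_ND)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge0$ define the affine maps
\[
T_k(u)=\theta_k(u+cX_k),\qquad P_k(u)=\sum_{i=1}^k\lambda_i\langle F(x^i),x^i-T_k(u)\rangle .
\]
By construction $T_{k-1}(u^k)=x^k$. Since $\theta_k^{-1}=\theta_{k-1}^{-1}+c\lambda_k$, we also have
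\[
T_k(u^k)=\theta_k\big(u^k+cX_{k-1}+c\lambda_kx^k\big)=\theta_k\big(\theta_{k-1}^{-1}+c\lambda_k\big)x^k=x^k .
\]
Hence $P_k(u^k)=P_{k-1}(u^k)$. The gradient of $P_k$ is $-\theta_kS_k$. From $\theta_k-\theta_{k-1}=-c\lambda_k\theta_k\theta_{k-1}$ we get $\theta_kS_k-\theta_{k-1}S_{k-1}=d_k$. Therefore
\begin{equation}\label{eq:P}
P_k(u)=P_{k-1}(u)-\langle d_k,u-u^k\rangle .
\end{equation}

Let $E_0=0$ and $E_k=\max_Q(P_k-\psi/\gamma_k)$. The point $u^k$ maximizes the strongly concave function $P_{k-1}-\psi/\gamma_k$ on $Q$. This maximum is at most $E_{k-1}$, because $\psi\ge0$ and the step sizes do not increase. By \eqref{eq:P}, for all $u\in Q$,
\begin{align*}
P_k(u)-\frac{\psi(u)}{\gamma_k}
&\le E_{k-1}-\frac\sigma{2\gamma_k}\|u-u^k\|^2-\langle d_k,u-u^k\rangle\\
&\le E_{k-1}+\frac{\gamma_k}{2\sigma}\|d_k\|_*^2 .
\end{align*}
Summing these bounds on $E_k-E_{k-1}$ and using $\psi\le R$, we obtain $P_N\le\theta_N\Lambda_NB_N$ on $Q$. Write $\theta=\theta_N$ and $\pi_k=\lambda_k/\Lambda_N$. Then $T_N(u)=(1-\theta)\widehat x+\theta u$, and we have proved that
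\begin{equation}\label{eq:cert}
\sum_{k=1}^N\pi_k\langle F(x^k),x^k-x\rangle\le\theta B_N\qquad\forall x\in Q_N:=(1-\theta)\widehat x+\theta Q .
\end{equation}
So far, no property of $F$ has been used.

(a) By \eqref{eq:mon},
\[
a:=\sum_k\pi_k\langle F(x^k),x^k-\widehat x\rangle=\frac12\sum_{i,k}\pi_i\pi_k\langle F(x^i)-F(x^k),x^i-x^k\rangle\ge-\frac\delta2 .
\]
With $s=S_N/\Lambda_N$, inequality \eqref{eq:cert} reads $a+\theta\langle s,\widehat x-u\rangle\le\theta B_N$ for all $u\in Q$. Using \eqref{eq:mon} again,
\[
\langle F(u),\widehat x-u\rangle\le a+\langle s,\widehat x-u\rangle+\delta\le B_N-\Big(\frac1\theta-1\Big)a+\delta\le\varepsilon_N .
\]

(b) Apply Lemma \ref{lem:exist} to $F$ on $Q_N\subset Q$. It gives $y=(1-\theta)\widehat x+\theta w$, with $w\in Q$, such that
\begin{equation}\label{eq:w}
\langle F(y),w-u\rangle\le0\qquad\forall u\in Q .
\end{equation}
Clearly $\|y-\widehat x\|\le\theta D$. By \eqref{eq:mon} and \eqref{eq:cert},
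\[
\theta\langle F(y),\widehat x-w\rangle=\sum_k\pi_k\langle F(y),x^k-y\rangle\le\theta B_N+\delta .
\]
Dividing by $\theta$ and adding \eqref{eq:w}, we get
\begin{equation}\label{eq:y}
\langle F(y),\widehat x-u\rangle\le\varepsilon_N\qquad\forall u\in Q .
\end{equation}
The combination of \eqref{eq:y} and \eqref{eq:w} with coefficients $1-\theta$ and $\theta$ gives $\SGap(y)\le(1-\theta)\varepsilon_N\le\varepsilon_N$.

(c) This follows from \eqref{eq:y} and $\|F(\widehat x)-F(y)\|_*\le\omega(\theta D)$.
\end{proof}

We first look at the method without feedback.

\begin{corollary}\label{cor:old}
Let $F$ be as in Theorem \ref{th:main}, let $\{\alpha_k\}$ be positive and non-increasing, and let $m\ge-1$. For $c=0$, $\lambda_k=\alpha_k^{-m}$ and $\gamma_k=\alpha_k^{m+1}$,
\[
\Gap(\widehat x)\le\frac1{\sum_{k=1}^N\alpha_k^{-m}}\left(\frac R{\alpha_N^{m+1}}+\frac1{2\sigma}\sum_{k=1}^N\frac{\|F(x^k)\|_*^2}{\alpha_k^{m-1}}\right)+\delta .
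\]
\end{corollary}

\begin{proof}
Here $\theta_k=1$ and $d_k=\lambda_kF(x^k)$. Apply Theorem \ref{th:main}(a).
\end{proof}

This is the main estimate of \cite{A}, obtained for the dual averaging form of the step and under the weaker condition \eqref{eq:R}. With $c>0$ and geometric weights, the set $Q_N$ becomes exponentially small, while $B_N$ grows only linearly in the exponent.

\begin{corollary}\label{cor:K}
Let $F$ be as in Theorem \ref{th:main}. For $K\ge0$, take
\begin{equation}\label{eq:par}
\lambda_k=e^{Kk/N},\qquad c=1-e^{-K/N},\qquad\gamma_k=\frac{\sqrt{2\sigma R}}{2L_F\sqrt N}.
\end{equation}
Then
\begin{equation}\label{eq:rate}
\theta_N=e^{-K},\qquad\varepsilon_N\le\frac{2(1+K)L_F\Omega}{\sqrt N}+e^K\delta .
\end{equation}
In particular, let $\varepsilon>0$, $0<r\le D$, $\delta\le r\varepsilon/(2D)$ and $K=\log(D/r)$. Then $\widehat x$ is an $(r,\varepsilon)$-solution with $\Gap(\widehat x)\le\varepsilon$ whenever
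\begin{equation}\label{eq:compl}
N\ge\frac{16L_F^2\Omega^2}{\varepsilon^2}\left(1+\log\frac Dr\right)^2 .
\end{equation}
\end{corollary}

\begin{proof}
Since $c\lambda_k=e^{Kk/N}-e^{K(k-1)/N}$, we have $1+c\Lambda_k=e^{Kk/N}$. Thus $\theta_k\lambda_k=1$ and $\theta_N=e^{-K}$. As $c\theta_{k-1}\Lambda_{k-1}\le1$, we get $\|d_k\|_*\le2L_F$. So the expression in parentheses in \eqref{eq:B} is at most $2L_F\Omega\sqrt N$. Finally,
\[
\theta_N\Lambda_N=\sum_{j=0}^{N-1}e^{-Kj/N}\ge N\int_0^1e^{-Kt}\,dt\ge\frac N{1+K},
\]
where the last step follows from $e^K\ge1+K$. This proves \eqref{eq:rate}. Under the remaining assumptions, both terms of the bound are at most $\varepsilon/2$.
\end{proof}

A bound on the modulus of continuity turns this into a bound on the strong gap of the output itself.

\begin{corollary}\label{cor:lip}
Let $F$ be monotone, bounded and $H$-Lipschitz. With \eqref{eq:par} and $K=\log(1+HD\sqrt N/L_F)$,
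\[
\SGap(\widehat x)\le\frac{2L_F\Omega}{\sqrt N}\left(2+\log\Big(1+\frac{HD\sqrt N}{L_F}\Big)\right).
\]
\end{corollary}

\begin{proof}
We have $D\,\omega(\theta_ND)\le HD^2e^{-K}\le L_FD/\sqrt N\le2L_F\Omega/\sqrt N$. Apply Theorem \ref{th:main}(c) and \eqref{eq:rate}.
\end{proof}

\begin{remark}
For an $H$-Lipschitz operator, testing the weak gap at $x+t(u-x)$ gives $\SGap(x)\le\Gap(x)/t+tHD^2$ for $t\in(0,1]$. In this way the estimate of \cite{A} yields a strong gap of order $\sqrt H\,N^{-1/4}$. Corollary \ref{cor:lip} improves both the power of $N$ and the dependence on $H$. The Euclidean bound $O(HD^2/N)$ of anchored methods is better for moderate $H$. Corollary \ref{cor:lip} is better once $HD/L_F$ is large compared with $\sqrt N\log N$.
\end{remark}

\begin{remark}
The parameters \eqref{eq:par} depend on $N$. If $N$ is unknown, one can run the method with budgets $1,2,4,\dots$ and keep the last completed output. After $N$ calls this run has length greater than $N/4$, so \eqref{eq:rate} holds with $4$ in place of $2$.
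\end{remark}

\section{Mirror descent method with localizing weights for variational inequality problem with functional constraints}\label{s:func}

Let $g=\max_ig_i$, where the finitely many functions $g_i:\mathbf E\to\mathbb R$ are convex and $M_g$-Lipschitz. We consider problem \eqref{eq:VI} on $Q_g=\{x\in Q:g(x)\le0\}$, with prox steps still taken on $Q$. We assume that a number $\tau>0$ with $\min_Qg\le-\tau$ is known. Following the exact penalty approach, put $\rho=2L_FD/\tau$, $M=L_F+\rho M_g$, and
\[
\widetilde F(x)=\begin{cases}F(x),&g(x)\le0\quad\text{(productive step)},\\
F(x)+\rho\nabla g(x),&g(x)>0\quad\text{(non-productive step)},\end{cases}
\]
where $\nabla g(x)\in\partial g(x)$. The constraint violation is then exponentially small in $K$.

\begin{theorem}
Let $F$ be continuous, bounded and $\delta$-monotone. Run Algorithm \ref{alg} on $\widetilde F$ with parameters \eqref{eq:par}, where $L_F$ is replaced by $M$. Suppose that
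\[
\varepsilon:=\frac{2(1+K)M\Omega}{\sqrt N}+e^K\delta\le L_FD .
\]
Then there is $y\in Q_g$ such that
\[
\|\widehat x-y\|\le e^{-K}D,\qquad\max_{u\in Q_g}\langle F(y),y-u\rangle\le\varepsilon .
\]
In particular, $g(\widehat x)\le e^{-K}M_gD$.
\end{theorem}

\begin{proof}
Let $g_+=\max\{g,0\}$ and $\mathcal F=F+\rho\,\partial g_+$. This map satisfies the assumptions of Lemma \ref{lem:exist}. Any two pairs in its graph satisfy \eqref{eq:mon}, and $\widetilde F(x)\in\mathcal F(x)$. Inequality \eqref{eq:cert} and the bound on $B_N$ in Corollary \ref{cor:K} do not use continuity, so they hold for $\widetilde F$.

Take $y\in Q_N$ and $p=F(y)+\rho\xi$, with $\xi\in\partial g_+(y)$, from Lemma \ref{lem:exist} on $Q_N$. The proof of Theorem \ref{th:main}(b), with $p$ in place of $F(y)$, gives $\|\widehat x-y\|\le e^{-K}D$ and
\begin{equation}\label{eq:p}
\langle p,y-u\rangle\le\varepsilon\qquad\forall u\in Q .
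\end{equation}
Suppose that $g(y)>0$. Then $\xi\in\partial g(y)$, and a point $u\in Q$ with $g(u)\le-\tau$ gives $\langle p,y-u\rangle>-L_FD+\rho\tau=L_FD$. This contradicts \eqref{eq:p}, so $y\in Q_g$. For $u\in Q_g$ we have $\langle\xi,y-u\rangle\ge g_+(y)-g_+(u)=0$, and \eqref{eq:p} implies $\langle F(y),y-u\rangle\le\varepsilon$. The last claim follows from the Lipschitz continuity of $g$.
\end{proof}

\section{Lower complexity bound}\label{s:lower}

We now show that \eqref{eq:compl} is nearly optimal. A deterministic method chooses each query $x^1,\dots,x^N$, and then its output $\widehat x\in Q$, as an arbitrary function of the previous answers.

\begin{theorem}\label{th:lower}
Let $0<\varepsilon\le1/200$ and $r>0$ satisfy $K:=\log\frac\varepsilon{6r}\ge1$, and let
\begin{equation}\label{eq:lower}
N+2<\frac{K^2}{30000\,\varepsilon^2\log^2(K/\varepsilon^2)} .
\end{equation}
Let $Q$ be the unit ball of any normed space of dimension at least $n_0(2N+4)$. For every deterministic method with $N$ calls there is a convex $C^\infty$ function $f$ with $\|\nabla f\|_*\le1$ such that, for $F=\nabla f$, the output is not an $(r,\varepsilon)$-solution.
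\end{theorem}

The function $f$ will be a smoothed maximum of affine functions. The next lemma ensures that no convex combination of them with a small gradient is nearly active at a query point. For an integer $m\ge8$, a number $\Delta_0\in(0,1]$ and an affine function $A$, put
\[
\eta=e^{-m/16},\qquad\varphi(A)=e^{-m\|\nabla A\|_2^2},\qquad\Delta_k=\Delta_0\exp\Big(-\frac{200k\log^2m}m\Big).
\]

\begin{lemma}\label{lem:adv}
Let $z_1,\dots,z_J\in\mathbb R^{2J}$. There are affine functions $\ell_0=0,\ell_1,\dots,\ell_J$, where $\ell_k$ depends only on $z_1,\dots,z_k$ and $\|\nabla\ell_k\|_2\le2$, with the following property. Put
\[
\mathcal A_k=\operatorname{conv}\{\ell_0,\dots,\ell_k\},\quad v_j=\max_{i\le j}\ell_i(z_j),\quad G_j(A)=v_j+\eta-A(z_j).
\]
Then $v_1\le\Delta_0$, and
\begin{equation}\label{eq:inv}
G_j(A)\ge\max\{\eta,\Delta_k\varphi(A)\}\qquad\text{for }1\le j\le k\le J,\ A\in\mathcal A_k .
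\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$; for $k=0$ there is nothing to prove. Write $\mathcal A=\mathcal A_{k-1}$, $\Delta=\Delta_{k-1}$ and $v=\max_{A\in\mathcal A}A(z_k)$. For $i=0,\dots,m$, put
\[
b_i=\Delta\Big(1-\frac1m-\frac i{m^2}\Big),\qquad M_i=\max_{A\in\mathcal A}\{A(z_k)+b_i\varphi(A)\},
\]
and let $W_i$ be a maximizer. Note that $b_i\ge\Delta e^{-4/m}\ge\Delta_k$ and $M_i\ge M_m$.

\emph{Step 1: the choice of $\ell_k$.} If $M_m\le v+\eta$, take $\ell_k=0$. Then $\mathcal A_k=\mathcal A$ and $v_k=v$. Inequality \eqref{eq:inv} holds for $j<k$ by induction, and for $j=k$ by the definitions of $v$ and $M_m$.

Now let $M_m>v+\eta$. Then $b_i\varphi(W_i)>\eta$, so $\eta<\varphi(W_i)\le1$ for all $i$. Since $2^{-m}<\eta$, there is $i<m$ with $\varphi(W_{i+1})\ge\varphi(W_i)/2$. Fix this $i$, and write $W=W_i$, $b=b_i$. Choose a unit vector $\mathbf e$ orthogonal to $z_1,\dots,z_k$ and to $\nabla\ell_1,\dots,\nabla\ell_{k-1}$. Set
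\[
\ell_k(z)=W(z)+b\varphi(W)-\eta+\langle\mathbf e,z\rangle .
\]
From $\varphi(W)>\eta$ we get $\|\nabla W\|_2<1/4$, so $\|\nabla\ell_k\|_2\le2$. Also $\ell_k(z_k)=M_i-\eta>v$, so $v_k=M_i-\eta$. For $k=1$, the two cases give $v_1=0$ and $v_1=b-\eta$, so $v_1\le\Delta_0$.

For all $j\le k$ we have
\begin{equation}\label{eq:old}
G_j(A)\ge\max\{\eta,b\varphi(A)\}\qquad\forall A\in\mathcal A .
\end{equation}
For $j<k$ this follows by induction, and for $j=k$ from $G_k(A)=M_i-A(z_k)$. Hence $G_j(\ell_k)=G_j(W)-b\varphi(W)+\eta\ge\eta$. As $G_j$ is affine, $G_j\ge\eta$ on $\mathcal A_k$.

\emph{Step 2: reduction to a segment.} Fix $j\le k$. Every element of $\mathcal A_k$ has the form $A'=(1-t)A+t\ell_k$ with $A\in\mathcal A$ and $t\in[0,1]$. Fix $A$ and put
\[
A_t=(1-t)A+tW,\qquad\varphi_t=\varphi(A_t),\qquad h(t)=\frac{G_j(A_t)}b-t\varphi_1 .
\]
By the choice of $\mathbf e$,
\begin{equation}\label{eq:new}
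\varphi(A')=\varphi_te^{-mt^2},\qquad G_j(A')=bh(t)+t\eta .
\end{equation}
We must show that $G_j(A')\ge\Delta_k\varphi(A')$. For $t=0$ this follows from \eqref{eq:old}. For $t>1/4$ it follows from $\varphi(A')\le\eta$. It remains to treat $0<t\le1/4$.

The function $h$ is affine. By \eqref{eq:old}, $h(t)\ge\varphi_t-t\varphi_1$ on $[0,1]$. In particular, $h(0)\ge\varphi_0$ and $h(1)\ge0$. With $\kappa=1/(2m^2)$, we claim that
\begin{equation}\label{eq:slack}
h(0)+h(1)\ge\kappa\varphi_1 .
\end{equation}
If $j<k$, the induction hypothesis gives $h(1)\ge(\Delta/b-1)\varphi_1\ge\varphi_1/m$. If $j=k$, then $A(z_k)\le M_{i+1}$, and so
\[
bh(0)\ge M_i-M_{i+1}\ge(b_i-b_{i+1})\varphi(W_{i+1})\ge\Delta\kappa\varphi_1 .
\]
This proves \eqref{eq:slack}. Consequently
\[
h(1/2)\ge\max\{\kappa\varphi_1/2,\ \varphi_{1/2}-\varphi_1/2\}\ge\kappa\varphi_{1/2}/2 ,
\]
where we use the first term if $\varphi_1\ge\varphi_{1/2}$ and the second otherwise. Since $h$ is affine and nonnegative, $h(t)\ge2t\,h(1/2)$ and $h(t)\ge(1-t)h(0)$ for $0<t\le1/4$. Thus
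\begin{equation}\label{eq:three}
h(t)\ge\max\{\varphi_t-t\varphi_1,\ t\kappa\varphi_{1/2},\ (1-t)\varphi_0\}.
\end{equation}

\emph{Step 3: the loss in one round.} We show that
\begin{equation}\label{eq:h}
h(t)\ge(1-t)(t\kappa)^{8t}\varphi_t .
\end{equation}
If $\varphi_1\le\varphi_t$ or $t\kappa\varphi_{1/2}\ge\varphi_t$, this follows from the first or the second term in \eqref{eq:three}. Suppose that neither holds. The function $s\mapsto\log\varphi_s$ is a polynomial of degree at most two. Interpolation at $t$, $1/2$ and $1$ gives
\[
\log\frac{\varphi_0}{\varphi_t}=-\frac{4t}{1-2t}\log\frac{\varphi_{1/2}}{\varphi_t}+\frac t{1-t}\log\frac{\varphi_1}{\varphi_t}\ge-8t\log\frac1{t\kappa}.
\]
Now the third term in \eqref{eq:three} gives \eqref{eq:h}.

By \eqref{eq:h}, $h(t)\ge\varphi_te^{-\chi(t)}$, where $\chi(t)=2t+8t\log(2m^2/t)$ is increasing on $(0,1/4]$. For $t\ge1/m$, since $m\ge8$,
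\[
\chi(t)\le28t\log m\le mt^2+\frac{196\log^2m}m .
\]
For $t<1/m$ we have $\chi(t)\le\chi(1/m)\le28(\log m)/m$, so the last bound holds as well. Together with \eqref{eq:new} and $b\ge\Delta e^{-4/m}$, this yields
\[
G_j(A')\ge\Delta\exp\Big(-\frac{4+196\log^2m}m\Big)\varphi(A')\ge\Delta_k\varphi(A').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put
\[
J=N+2,\qquad\Delta_0=\varepsilon,\qquad m=\Big\lfloor\frac K{72\varepsilon^2}\Big\rfloor,\qquad\varrho=\frac r{5J+4}.
\]
Since $K\ge1$ and $\varepsilon\le1/200$, we have $m\ge K/(73\varepsilon^2)\ge8$ and
\[
\frac m{16}\ge K\Big(1+\log\frac6\varepsilon\Big)\ge\log\frac1r .
\]
Thus $\eta\le r$. Take $U:\mathbb R^{2J}\to\mathbf E^*$ from Lemma \ref{lem:dv}. Its adjoint satisfies $\|U^*x\|_2\le\|x\|$.

We apply Lemma \ref{lem:adv} successively to the points $z_1=0$, $z_{k+1}=U^*x^k$ for $1\le k\le N$, and $z_J=U^*\widehat x$. Let
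\[
f_j(z)=\max_{0\le i\le j}\{\ell_i(z)-5\varrho i\},
\]
and let $\bar f_j$ be the convolution of $f_j$ with a fixed $C^\infty$ probability density supported in the Euclidean ball of radius $\varrho$ about the origin. We answer the query $x^k$ by $\frac12U\nabla\bar f_{k+1}(z_{k+1})$. This depends only on $x^1,\dots,x^k$, so the process is well defined. Finally, put $f(x)=\frac12\bar f_J(U^*x)$. This function is convex and smooth, and $\|\nabla f\|_*\le1$.

The answers agree with $F=\nabla f$. Indeed, for $i>j$, inequality \eqref{eq:inv} gives $\ell_i(z_j)\le v_j$. Hence $\ell_i(z_j)-5\varrho i\le f_j(z_j)-5\varrho$. Both $\ell_i$ and $f_j$ are $2$-Lipschitz, so $f_J=f_j$ within distance $5\varrho/4$ of $z_j$. Thus $\bar f_J=\bar f_j$ near $z_j$.

Suppose now that $y\in Q$, $\|y-\widehat x\|\le r$ and $\SGap(y)\le\varepsilon$. Put $z=U^*y$ and $p=\nabla\bar f_J(z)$. We have $\bar f_J\ge0$ and $\bar f_J(0)\le v_1+2\varrho\le2\varepsilon$. By convexity, $\langle p,z\rangle\ge-2\varepsilon$. Since $Q$ is the unit ball,
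\[
\varepsilon\ge\SGap(y)=\langle F(y),y\rangle+\|F(y)\|_*\ge-\varepsilon+\tfrac13\|p\|_2 .
\]
So $\|p\|_2\le6\varepsilon$.

The vector $p$ is a convex combination of gradients $\nabla\ell_i$, where each index $i$ attains the maximum in $f_J$ at a point within distance $r+\varrho$ of $z_J$. For such an index,
\[
\ell_i(z_J)\ge f_J(z_J)-4(r+\varrho)\ge v_J-5\varrho J-4(r+\varrho)=v_J-5r .
\]
Hence $p=\nabla A$ for some $A\in\mathcal A_J$ with $G_J(A)\le5r+\eta\le6r$. By \eqref{eq:inv},
\[
\varepsilon\exp\Big(-\frac{200J\log^2m}m-36m\varepsilon^2\Big)\le6r=\varepsilon e^{-K}.
\]
Since $36m\varepsilon^2\le K/2$, it follows that
\[
J\ge\frac{Km}{400\log^2m}\ge\frac{K^2}{29200\,\varepsilon^2\log^2(K/\varepsilon^2)},
\]
which contradicts \eqref{eq:lower}.
\end{proof}

On the unit ball of $\ell_p^n$, $1<p\le2$, the function $\psi=\frac12\|\cdot\|_p^2$ has $\sigma=p-1$ and $R=1/2$. So Corollary \ref{cor:K} and Theorem \ref{th:lower} give the following result.

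\begin{corollary}
Fix $p\in(1,2]$. Let $\mathcal N(r,\varepsilon)$ be the least number of calls with which deterministic methods find an $(r,\varepsilon)$-solution on the unit ball of $\ell_p^n$, for all $n$ and all continuous monotone operators bounded by $1$. For sufficiently small $\varepsilon$, all $r\le\varepsilon^2$ and $Z=\varepsilon^{-2}\log^2(1/r)$,
\[
c_0\frac Z{\log^2Z}\le\mathcal N(r,\varepsilon)\le\frac{C_0}{p-1}\,Z ,
\]
where $c_0,C_0>0$ are absolute constants.
\end{corollary}

\begin{proof}
In this range, $\log\frac\varepsilon{6r}$ and $1+\log\frac2r$ are within absolute factors of $\log\frac1r$. Moreover, $K/\varepsilon^2\le Z$ in Theorem \ref{th:lower}. Apply \eqref{eq:lower} and \eqref{eq:compl}.
\end{proof}

\section{Conclusion}\label{s:concl}

We showed that the weighting scheme in mirror descent can locate approximate strong solutions once the weighted output is fed back into the iteration. Without feedback, our estimate is the known bound on the weak gap. With feedback, $O(\varepsilon^{-2}\log^2(1/r))$ iterations give a point within distance $r$ of a strong $\varepsilon$-solution, in any prox structure. Under Slater's condition, the same holds with functional constraints. The lower bound shows that neither exponent can be reduced. In particular, even for a fixed small $\varepsilon$, no deterministic method approaches the set of strong $\varepsilon$-solutions at a dimension-free linear rate.

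Three questions remain open. Our upper and lower bounds differ by the factor $\log^2Z$. The lower bound does not cover randomized methods. Finally, we have not proved that the dependence on $\delta$ in \eqref{eq:rate} is optimal.

\end{document}
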